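# PLS-Completeness of Local Search for Quartic Problems in Twelve Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of computing a local solution of a nonlinear problem with few integer variables. The data are explicit polynomials, with coefficients and bounds written in binary. We prove that it is PLS-complete to find a point of a box at which a quartic polynomial in twelve integer variables cannot be decreased by changing one variable by one unit. The quartic can be the squared violation of eighteen quadratic equations. The result also holds with eight integer and four continuous variables, when approximate stationarity is required in the latter, and for any listed set of primitive directions that contains the coordinate directions. For the minimum of a list of quartics, with unit coordinate steps, the problem is PLS-complete with three integer variables and polynomially solvable with two. Finally, two integer variables suffice for PLS-completeness when exact line searches along listed directions are required on a conic, or when the continuous subproblem is a linear program of unrestricted size.

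**Keywords** MINLP · Primitive directions · Local search · PLS-completeness · Fixed dimension

**Mathematics Subject Classification** 90C11 · 90C30 · 90C60

## 1 Introduction

In this paper, we ask whether a local solution of a mixed-integer nonlinear problem can be computed efficiently when the variables are few but may have wide ranges. The problems have the form

$$
\min\ f(x,z)\quad \text{s.t.}\quad h(x,z)=0,\quad x\in X,\quad z\in\mathcal Z, \tag{1}
$$

where $X\subset\mathbb R^{n_x}$ is a bounded box and $\mathcal Z\subset\mathbb Z^{n_z}$ is the set of integer points of a bounded box.

Cristofari, Di Pillo, Liuzzi and Lucidi [4] proposed an augmented Lagrangian method, MIX-ALM, for Problem (1). It alternates Newton-type steps in $x$ with steps in $z$ along primitive directions [13]. Their analysis describes limit points that are stationary in $x$ and locally optimal in $z$, either for the objective or for the violation $\|h\|^2$. Their implementation examines a finite list of directions. The analysis is asymptotic, and it leaves open whether any method can reach such points in polynomial time when $n_x$ and $n_z$ are fixed.

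Much is known about *global* solutions of polynomial problems in fixed dimension. Continuous problems are polynomially solvable [3], and so are integer linear problems [12]. Ari and Hildebrand extended the latter result to objectives of degree at most three over rational polytopes (see [2, Theorem 1.1] for degree two, and [1, Sect. 1] for the statement in degree three). Quartic integer minimization is NP-hard in two variables [5, 15]. This does not settle the local question, since in two variables a local minimum for unit coordinate steps can be found in polynomial time (Proposition 4.1).

The complexity of local search is described by the class PLS [9]. Its classical complete problems, such as local Max-Cut [6, 17], have a growing number of variables. Hardness results for stationary points in low dimension [7, 8, 10] instead use an objective computed by a circuit or a program, whose size grows. Neither resource is available here: a polynomial of fixed degree in a fixed number of variables has a fixed number of coefficients.

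We show that local search is nevertheless as hard in this setting as it is in general. With all numbers written in binary, our results are the following.

- Finding a local minimum for unit coordinate steps of a quartic in twelve integer variables over a box is PLS-complete. An analogous statement holds with $n_x=4$ and $n_z=8$ (Theorem 3.1). By the results recalled above, the degree in the integer case cannot be lowered unless all of PLS is polynomially solvable.
- For the minimum of a list of quartics over a box, the same problem is PLS-complete with three integer variables and polynomially solvable with two (Theorem 4.1 and Proposition 4.1).
- With two integer variables, PLS-completeness holds for exact line searches along listed primitive directions under one quadratic equation (Theorem 4.2). It also holds for the full primitive neighborhood of [4] when the continuous subproblem is a linear program of unrestricted size and the objective is a separable convex quadratic in $z$ (Theorem 4.3).

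To our knowledge, the first of these is the first PLS-completeness result for minimizing a polynomial of fixed degree in a fixed number of integer variables.

The proof of Theorem 3.1 uses two known ideas. The encoding of sign vectors by modular square roots is due to Manders and Adleman [15]. The use of two alternating copies of a state, controlled by terms of decreasing weight, comes from Krentel [11] and Schäffer and Yannakakis [17]. We add two things. First, we arrange the encoding so that a whole local search becomes an increasing walk on the integer points of a parabola, each step being computed by two divisions. Second, we build a quartic that carries out this walk by unit steps and has no spurious local minima.

The rest of this section fixes notation and definitions. Section 2 describes the reduction, and Section 3 proves the main theorem. Section 4 treats two and three integer variables. Section 5 concludes.

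### 1.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean norm and the sup-norm, $\mathcal P_X$ for the projection onto $X$, and $\partial_t$ for the derivative with respect to a variable $t$. The set of coordinate directions is $D_0=\{\pm e_1,\dots,\pm e_{n_z}\}$. The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement is true and 0 otherwise. A polynomial is given by the dense list of its coefficients. Coefficients and bounds are written in binary.

### 1.2 Definitions

**Definition 1.1** *(Primitive direction)* A vector $d\in\mathbb Z^{n_z}$ is primitive if its entries have greatest common divisor 1.

**Definition 1.2** *(Local point)* Let $F$ be defined on $X\times\mathcal Z$, let $D$ be a set of primitive directions, and let $\tau\ge0$. A point $(x,z)\in X\times\mathcal Z$ is a $(D,\tau)$-local point of $F$ if

$$
\|x-\mathcal P_X(x-\nabla_xF(x,z))\|_\infty\le\tau
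$$

and $F(x,z)\le F(x,z+d)+\tau$ for all $d\in D$ with $z+d\in\mathcal Z$. When $n_x=0$ and $\tau=0$, we call $z$ a $D$-local minimum.

**Definition 1.3** *(PLS)* A polynomial local search problem has solutions of polynomial length. In polynomial time one can recognize a solution, produce an initial one, evaluate its cost, and find a better neighbor or report that there is none. The task is to find a solution with no better neighbor.

A search problem *reduces* to another if its instances can be mapped to instances of the other, and every answer mapped back to an answer, in polynomial time. A search problem is *in PLS* if it reduces to a polynomial local search problem. It is *PLS-complete* if, in addition, every problem in PLS reduces to it.

Let $G$ be a graph with vertices $1,\dots,n$ and nonnegative integer edge weights. A vertex $i$ is *stable* for a cut $y\in\{0,1\}^n$ if flipping $y_i$ does not increase the weight of the cut. A cut is *locally maximum* if all vertices are stable. All our PLS-hardness proofs start from the following result.

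**Theorem 1.1** ([6]) *Finding a locally maximum cut in a weighted graph of maximum degree five is PLS-complete.*

## 2 The Reduction

Fix a graph $G$ as in Theorem 1.1. The reduction has three steps:

1. a search for a locally maximum cut is written as a walk on the binary solutions of a linear system;
2. this walk is transferred to the integer points of a parabola;
3. a quartic is built whose local points identify an end of the walk.

### 2.1 A Walk on Binary Vectors

**Lemma 2.1** *From $G$ one can compute in polynomial time an integer system $Ab=a$, a point $b^0$ of $\mathcal B=\{b\in\{0,1\}^m:Ab=a\}$, a vector $w\in\mathbb Z^m_{\ge0}$, moves $\Delta^1,\dots,\Delta^r\in\{-1,0,1\}^m$ with $r\ge1$, and affine functions $\gamma_1,\dots,\gamma_r$ with integer coefficients, having the following properties. Call move $\ell$ enabled at $b$ if $\gamma_\ell(b)=2$.*

*(a) For every $\ell$, we have $w^T\Delta^\ell\ge1$, and $\gamma_\ell$ takes values in $\{0,1,2\}$ on $\mathcal B$.*

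*(b) At most one move is enabled at any $b\in\mathcal B$. If move $\ell$ is enabled, then $b+\Delta^\ell\in\mathcal B$.*

*(c) If no move is enabled at $b\in\mathcal B$, then the first $n$ entries of $b$ form a locally maximum cut.*

*Proof* Let $N_i$ consist of vertex $i$ and its neighbors. Let $j_1,\dots,j_{n_j}$ list the vertices within distance two of $j$, so that $n_j\le26$.

The walk scans the vertices in order. At vertex $j$ it reads $y_{j_1},\dots,y_{j_{n_j}}$ one at a time. Its *control states* are the pairs $(j,\eta)$, where $j\le n$ and $\eta$ is a binary word of length $|\eta|<n_j$, together with a final state $(n+1,\emptyset)$.

The vector $b$ contains the cut $y$, a bit $\pi_{i,\alpha}$ for each vertex $i$ and each $\alpha\in\{0,1\}^{N_i}$, and a bit $\chi_{j,\eta}$ for each control state. We impose

$$
\sum_\alpha\pi_{i,\alpha}=1,\qquad \sum_\alpha\alpha_k\pi_{i,\alpha}=y_k\quad(k\in N_i),\qquad \sum_{j,\eta}\chi_{j,\eta}=1 .
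$$

Thus $\pi_{i,\alpha}$ indicates that $y$ equals $\alpha$ on $N_i$, and exactly one control state is selected. We also impose

$$
\begin{aligned}
&\chi_{j,\eta}+[y_{j_t}\ne\eta_t]\le1 &&\text{for all }(j,\eta)\text{ and }1\le t\le|\eta|,\\
&\sum_{j>i}\sum_\eta\chi_{j,\eta}+\sum_{\alpha:\ i\text{ unstable}}\pi_{i,\alpha}\le1&&\text{for all }i.
\end{aligned}
$$

These inequalities are linear, and each becomes an equation after a slack bit is added to $b$. The points of $\mathcal B$ then correspond to the pairs of a cut $y$ and a state $(j,\eta)$ such that $\eta$ agrees with $y$ and all vertices $i<j$ are stable. Let $b^0$ correspond to $y=0$ and $(1,\emptyset)$.

There is one move for each nonfinal state $(j,\eta)$ and each $\beta\in\{0,1\}$, with

$$
\gamma=\chi_{j,\eta}+[y_{j_{|\eta|+1}}=\beta].
$$

If $|\eta|+1<n_j$, the move changes the state to $(j,\eta\beta)$. Otherwise $\eta\beta$ specifies $y$ within distance two of $j$. If it makes $j$ stable, the move changes the state to $(j+1,\emptyset)$. If not, the move flips $y_j$, updates $\pi_{i,\cdot}$ for $i\in N_j$, and changes the state to $(1,\emptyset)$.

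In each case, the change in the non-slack bits depends only on $(j,\eta,\beta)$. By linearity, so does the change in the slack bits. This defines the vectors $\Delta^\ell$, and (b) and (c) follow.

Give $\chi_{j,\eta}$ the weight $26(j-1)+|\eta|$, which lies in $[0,26n]$. Give $\pi_{i,\alpha}$ the weight $26n$ times the total weight of the edges at $i$ cut by $\alpha$. All other weights are zero. An enabled move without a flip increases $w^Tb$ by at least 1, and one with a flip increases it by at least $52n-26n$. Hence a move with $w^T\Delta^\ell<1$ or $\Delta^\ell\notin\{-1,0,1\}^m$ is never enabled on $\mathcal B$, and we delete it. $\square$

### 2.2 A Walk on a Parabola

We now encode $b$ by one integer. The signed sums below are those of [15]. Their sizes and residues are chosen so that the code increases along the walk and reveals the enabled move.

**Proposition 2.1** *From $G$ one can compute in polynomial time positive integers $H,P,Q$ with $Q$ odd, integers $c,u^0\ge0$, distinct integers $J_0,\dots,J_r\in(-Q/2,Q/2)$, and integers $\delta_0=0$ and $\delta_1,\dots,\delta_r\in[1,2H]$, having the following properties. Put*

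$$
V(u)=\frac{u^2-c}{P},\qquad U=\{u\in\{0,\dots,H\}:V(u)\in\mathbb Z\}.
$$

*(a) We have $u^0\in U$, and $0\le V(u)\le H$ for all $u\in U$.*

*(b) For each $u\in U$ there is a unique index $\ell=\ell(u)$ with $V(u)\equiv J_\ell\pmod Q$. Moreover, $u+\delta_\ell\in U$.*

*(c) From any $u\in U$ with $\ell(u)=0$, a locally maximum cut can be computed in polynomial time.*

*Proof* Take the data of Lemma 2.1, and an integer $N$ larger than $\|Ab-a\|_\infty$ on $\{0,1\}^m$. Define

$$
\psi_0(b)=1+4\sum_tN^{t-1}(Ab-a)_t,\qquad \psi_\ell(b)=2\gamma_\ell(b)-1\quad(1\le\ell\le r).
$$

For binary $b$, we have $\psi_0(b)\ne-1$, and $\psi_0(b)=1$ exactly when $b\in\mathcal B$. Put $\sigma_0=1$ and $\sigma_i=2b_i-1$. All coefficients of the $b_i$ in these functions are even, so

$$
\psi_\ell(b)=\sum_{i=0}^m\alpha_{\ell i}\sigma_i\qquad(0\le\ell\le r)
$$

for some integers $\alpha_{\ell i}$.

*Choice of the moduli.* Let $q_0$ be a power of 3 larger than $1+|\psi_0|$ on $\{0,1\}^m$. Let $q_1,\dots,q_r$ be the first $r$ primes after 3, and put

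$$
Q=q_1\cdots q_r,\qquad \bar Q=q_0Q,\qquad w_0=1+\sum_{i=1}^mw_i,\qquad W=1+\sum_{i=0}^mw_i .
$$

Let $p_0,\dots,p_m$ be the smallest powers of the next $m+1$ primes that exceed $4(m+1)W\bar Q$. Put $\Pi=p_0\cdots p_m$ and $\Theta=\Pi/(2W)$.

For $i=0,\dots,m$, choose an integer $t_i$ coprime to $p_i$ such that $\theta_i=t_i\Pi/p_i$ satisfies

$$
\theta_i\equiv\alpha_{\ell i}\pmod{q_\ell}\quad(0\le\ell\le r),\qquad 0<t_i-\frac{w_ip_i}{2W}\le2\bar Q .
$$

The congruences prescribe $t_i$ modulo $\bar Q$. The interval contains two integers of that class. They differ by $\bar Q$, so at least one is coprime to $p_i$. The size of $p_i$ gives

$$
0<\theta_i-\Theta w_i<\frac{\Theta}{m+1}. \tag{2}
$$

Put $H=\sum_{i=0}^m\theta_i$. By (2),

$$
2H<\Pi,\qquad \theta_0>\sum_{i=1}^m\theta_i . \tag{3}
$$

Let $P=q_0\Pi$, and let $c\in[0,P)$ satisfy $c\equiv H^2\pmod\Pi$ and $c\equiv1\pmod{q_0}$. All these integers have polynomial length and can be computed in polynomial time.

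*The set $U$.* Define $\kappa(b)=\sum_{i=0}^m\sigma_i\theta_i$, which lies in $(0,H]$ for binary $b$. We claim that $U=\kappa(\mathcal B)$.

The number $H\equiv\theta_i$ is a unit modulo the odd prime power $p_i$. Hence $u^2\equiv H^2\pmod{p_i}$ if and only if $u\equiv\pm\theta_i\pmod{p_i}$. It follows that $u^2\equiv H^2\pmod\Pi$ if and only if $u$ is congruent modulo $\Pi$ to a signed sum of the $\theta_i$. For $0\le u\le H$, (3) forces $u$ to equal that sum, with a plus sign on $\theta_0$. Thus the congruence modulo $\Pi$ holds exactly when $u=\kappa(b)$ for some binary $b$, and $b$ can be read from the residues of $u$ modulo the $p_i$.

Furthermore, $\kappa(b)\equiv\psi_0(b)\pmod{q_0}$. So $\kappa(b)^2\equiv1\pmod{q_0}$ if and only if $\psi_0(b)\equiv\pm1\pmod{q_0}$. By the choice of $q_0$, this is equivalent to $b\in\mathcal B$. The claim follows.

Put $u^0=\kappa(b^0)$. Since $0\le c<P$ and $H<P$, (a) holds.

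*The moves.* Let $u=\kappa(b)\in U$ and $1\le j\le r$. Then $u\equiv\psi_j(b)\pmod{q_j}$, and $\psi_j(b)\in\{-1,1,3\}$. Hence $u^2\equiv9\pmod{q_j}$ if move $j$ is enabled, and $u^2\equiv1\pmod{q_j}$ otherwise.

Since $P$ is invertible modulo $Q$, for each $0\le\ell\le r$ there is a unique integer $J_\ell\in(-Q/2,Q/2)$ with

$$
c+PJ_\ell\equiv1+8\,[j=\ell]\pmod{q_j}\qquad(1\le j\le r).
$$

These integers are distinct. Therefore $\ell(u)$ is the index of the enabled move, or 0 if there is none.

Finally, put $\delta_\ell=2\sum_{i=1}^m\theta_i\Delta^\ell_i\le2H$ for $\ell\ge1$. By (2),

$$
\delta_\ell\ge2\Theta\Bigl(w^T\Delta^\ell-\frac m{m+1}\Bigr)>0 .
$$

Since $\kappa(b+\Delta^\ell)=\kappa(b)+\delta_\ell$, Lemma 2.1 gives (b) and (c). $\square$

The list of increments is too long to appear term by term in a polynomial with a fixed number of coefficients. We store it in one integer, as in Gödel's $\beta$-function. Put

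$$
\Lambda=4H\prod_{\ell<\ell'}|J_\ell-J_{\ell'}|,\qquad \nu_\ell=1+\Lambda(Q+J_\ell).
$$

A prime dividing both $\nu_\ell$ and $\nu_{\ell'}$ does not divide $\Lambda$, so it divides $J_\ell-J_{\ell'}$, which is a divisor of $\Lambda$. Hence the $\nu_\ell$ are pairwise coprime. The Chinese remainder theorem gives, in polynomial time, a positive integer $C$ with

$$
C\equiv\delta_\ell\pmod{\nu_\ell},\qquad 0\le\delta_\ell<\nu_\ell/2\qquad(0\le\ell\le r). \tag{4}
$$

### 2.3 The Quartic Function

We use eight integer variables,

$$
u_1,v_1,u_2,v_2,k_1\in\{0,\dots,H\},\qquad k_2\in\{0,\dots,C\},\qquad s_1,s_2\in\{0,1\},
$$

and four continuous variables,

$$
\xi_1,\xi_2\in[-2,H+2],\qquad \omega_1,\omega_2\in[-2,\Omega+2],\qquad\text{where }\Omega=(H+2)^2+c+PH .
$$

The pair $(u_i,v_i)$ is called *copy $i$*. It is *valid* if $u_i^2=c+Pv_i$, that is, if $u_i\in U$ and $v_i=V(u_i)$. It is *on* if $s_i=1$, and *off* otherwise. A copy that is on is held on the parabola, while a copy that is off can travel by unit steps. Three groups of terms produce this behavior.

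The *locking terms* are

$$
R_i=(\omega_i-\xi_i^2)^2+s_i^2(\xi_i-u_i)^2+s_i^2(\omega_i-c-Pv_i)^2,\qquad i=1,2.
$$

The switches multiply only affine expressions, which keeps the degree at four.

The *switching term* favors the copy with the larger abscissa. With $\varphi_1=2u_1+2$, $\varphi_2=2u_2+1$ and $K=(4H+3)^2$, it is

$$
E=(2K-Ks_1s_2-s_1\varphi_1-s_2\varphi_2)^2+3(Ks_1s_2)^2 .
$$

The *guiding terms* are the squares of

$$
\begin{aligned}
g_1&=u_1-s_2u_2-(1-s_2)u^0, & g_2&=u_1^2-c-Pv_1,\\
g_3&=v_1-Qk_1, & g_4&=C-k_2\bigl(1+\Lambda(Q+g_3)\bigr),\\
g_5&=u_2-u_1-g_4, & g_6&=u_2^2-c-Pv_2 .
\end{aligned}
$$

They lead copy 1 to the starting point or to copy 2, and they lead copy 2 to the successor of copy 1.

Choose a perfect square $B$ such that, on the whole box,

$$
E+\sum_{j=1}^6g_j^2+\sum_{i=1}^2(\xi_i-u_i)^2<\frac B2, \tag{5}
$$

and put $M=(4H+8)^2B^8$. Bounding each monomial gives such a $B$ of polynomial length. Since $E=4K^2$ when both copies are off, we have $M\ge B\ge5(H+3)^4$. Define

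$$
\Psi=M(R_1+R_2)+B^7E+\sum_{j=1}^6B^{7-j}g_j^2+\sum_{i=1}^2(\xi_i-u_i)^2 . \tag{6}
$$

The weights in (6) are perfect squares, and $E$ is a sum of four squares. Hence $\Psi$ is a sum of 18 squares of integer polynomials of degree at most two.

## 3 Complexity Results

In this section we show that every local point of $\Psi$ yields a locally maximum cut. To treat the integer and mixed-integer cases together, we use a weak notion of stationarity.

**Definition 3.1** *(Resting point)* A point of the box of Section 2.3 is a resting point if the following conditions hold.

(i) For each continuous variable $t$, we have $\partial_t\Psi\le1/M$ if $t$ is more than 1 above its lower bound, and $\partial_t\Psi\ge-1/M$ if $t$ is more than 1 below its upper bound.

(ii) No feasible change of one integer variable by $\pm1$ decreases $\Psi$ by more than 1.

We repeatedly use the following consequence of (5): for $e=1,\dots,8$,

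$$
\text{the terms of (6) with weight less than }B^e\text{ have their sum in }[0,B^e/2). \tag{7}
$$

We start with the locking terms.

**Lemma 3.1** *At a resting point, the following hold for $i=1,2$.*

*(a) If copy $i$ is on, then it is valid.*

*(b) If copy $i$ is off and valid, then turning it on increases $MR_i$ by at most 1.*

*Proof* We drop the index $i$ and put $t=c+Pv$. As a function of $\omega$, $\Psi$ is a convex quadratic with minimizer $(\xi^2+st)/(1+s)\in[0,\Omega]$. So $\partial_\omega\Psi>0$ implies $\omega>0$, and $\partial_\omega\Psi<0$ implies $\omega<\Omega$. Condition (i) therefore gives

$$
|\partial_\omega\Psi|=2M\,\bigl|(\omega-\xi^2)+s(\omega-t)\bigr|\le1/M . \tag{8}
$$

(a) Let $s=1$ and $\vartheta=\max\{|\xi-u|,|\omega-t|\}$. By (8), $|\omega-\xi^2|\le\vartheta+1/2$. Hence

$$
|u^2-t|\le|u^2-\xi^2|+|\xi^2-\omega|+|\omega-t|\le(2H+4)\vartheta+\tfrac12 .
$$

If the copy is not valid, then $|u^2-t|\ge1$, and so $\vartheta\ge1/(4H+8)$. Turning the copy off then lowers $MR$ by at least $M\vartheta^2\ge B^8$. The other locking term is unchanged, and by (7) the remaining terms rise by less than $B^8/2$. This contradicts (ii).

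(b) Let $s=0$. Then

$$
\partial_\xi\Psi=2(\xi-u)-2\xi\,\partial_\omega\Psi .
$$

Since $u\in[0,H]$, condition (i) gives $\partial_\xi\Psi\le1/M$ if $\xi>u$, and $\partial_\xi\Psi\ge-1/M$ if $\xi<u$. In both cases, (8) yields $|\xi-u|\le(H+3)/M$. Using $t=u^2$ and (8) again, we obtain

$$
|\omega-t|\le\frac1M+\frac{(2H+2)(H+3)}M\le\frac{2(H+3)^2}{M}.
$$

The increase in $MR$ is $M\bigl((\xi-u)^2+(\omega-t)^2\bigr)\le5(H+3)^4/M\le1$. $\square$

Next we compare the four values of the switching term. For fixed $u_1,u_2$, write $E_{s_1s_2}$ for the value of $E$. Note that $\varphi_1\ne\varphi_2$, by parity.

**Lemma 3.2** *We have $E_{10}<E_{00}$. If $\varphi_1>\varphi_2$, then $E_{10}<E_{11}<E_{01}$. If $\varphi_2>\varphi_1$, then $E_{01}<E_{11}<E_{10}$.*

*Proof* The first claim follows from $0<\varphi_1\le K$. Expanding the squares gives

$$
\begin{aligned}
E_{11}-E_{10}&=2K(\varphi_1-\varphi_2)+\bigl((\varphi_1+\varphi_2)^2-\varphi_1^2\bigr),\\
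E_{11}-E_{01}&=2K(\varphi_2-\varphi_1)+\bigl((\varphi_1+\varphi_2)^2-\varphi_2^2\bigr).
\end{aligned}
$$

In each line the second summand lies in $[0,K]$, so the first determines the sign. $\square$

**Proposition 3.1** *At every resting point, $u_1\in U$ and $\ell(u_1)=0$.*

*Proof* We first establish two facts.

*Fact 1. Neither turning a copy off nor turning a valid copy on can decrease $E$.* Turning a copy off does not increase the locking terms. By Lemma 3.1(b), turning a valid copy on increases their contribution to $\Psi$ by at most 1. If the integer $E$ decreased, then by (7) $\Psi$ would change by less than $1-B^7+B^7/2<-1$. This contradicts (ii).

For the second fact, put $(z_1,\dots,z_6)=(u_1,v_1,k_1,k_2,u_2,v_2)$. Call $j$ *free* if $j\in\{1,2\}$ and $s_1=0$, if $j\in\{3,4\}$, or if $j\in\{5,6\}$ and $s_2=0$.

*Fact 2. Let $j$ be free. Suppose that $g_j^2$, as a function of $z_j\in\mathbb Z$ alone, has a unique minimizer, and that this minimizer lies in the range of $z_j$. Then $z_j$ equals it.* Indeed, no term of weight larger than $B^{7-j}$ depends on $z_j$, and $g_j$ is affine in $z_j$. A unit step toward the minimizer would lower the integer $g_j^2$ by at least 1. By (7), it would lower $\Psi$ by more than $B^{7-j}/2>1$.

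We now consider the possible positions of the switches.

Suppose that both copies are on. By Lemma 3.2, turning off the copy with the smaller $\varphi_i$ decreases $E$. This contradicts Fact 1.

Suppose that $s_1=0$. Fact 2 with $j=1$ gives $u_1=u^0$ if $s_2=0$, and $u_1=u_2$ if $s_2=1$. In both cases $u_1\in U$, using Lemma 3.1(a) in the second. Fact 2 with $j=2$ then gives $v_1=V(u_1)$, so copy 1 is valid. If $s_2=0$, turning it on decreases $E$, because $E_{10}<E_{00}$. If $s_2=1$, then $\varphi_1=\varphi_2+1$ and $E_{11}<E_{01}$. Both cases contradict Fact 1.

Therefore $(s_1,s_2)=(1,0)$, and copy 1 is valid by Lemma 3.1(a). Let $\ell=\ell(u_1)$. We apply Fact 2 four times.

- For $j=3$, the minimizer is $k_1=(v_1-J_\ell)/Q$, the integer nearest to $v_1/Q$. It lies in $[0,H]$, so $g_3=J_\ell$.
- For $j=4$, we now have $g_4=C-k_2\nu_\ell$. By (4), the minimizer is $\lfloor C/\nu_\ell\rfloor\in[0,C]$, so $g_4=\delta_\ell$.
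- For $j=5$, the minimizer $u_1+\delta_\ell$ lies in $U$, so $u_2=u_1+\delta_\ell$.
- For $j=6$, we obtain $v_2=V(u_2)$.

Thus copy 2 is valid. If $\ell\ge1$, then $\delta_\ell\ge1$ and $\varphi_2>\varphi_1$. Hence $E_{11}<E_{10}$, which contradicts Fact 1. So $\ell=0$. $\square$

We can now prove the main result.

**Theorem 3.1** *Consider functions $F=\|h\|^2$ on a box with integer bounds, where $h$ consists of 18 integer polynomials of degree at most two. The following problems are PLS-complete.*

*(a) For $n_x=0$ and $n_z=12$, find a $D_0$-local minimum of $F$.*

*(b) For $n_x=4$, $n_z=8$ and any fixed rational $\tau\in(0,1]$, find a rational $(D_0,\tau)$-local point of $F$.*

*Both statements remain true if $D_0$ is replaced by a finite set $D\supseteq D_0$ of primitive directions, either fixed or listed in the input.*

*Proof* We first prove membership, for any listed $D$. Problem (a) is a polynomial local search problem. For (b), let $L\ge1$ bound $|\partial_t^2F|$ on the box for all continuous variables $t$. Restrict these variables to a grid of mesh $1/T$, where $T\ge L/\tau$ is an integer, and add the coordinate steps of the grid to the neighborhood. At a local minimum of the resulting problem, Taylor's formula gives $\partial_tF\le L/(2T)$ unless $t$ is at its lower bound, and $\partial_tF\ge-L/(2T)$ unless $t$ is at its upper bound. The point is therefore $(D,\tau)$-local.

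For hardness it suffices to treat $D_0$, since enlarging $D$ only removes solutions. By Theorem 1.1 and Propositions 2.1(c) and 3.1, it is enough to obtain a resting point from each solution.

For (b), take $F=M\Psi$. This has the required form because $M$ is a square. At a $(D_0,\tau)$-local point, a continuous variable $t$ more than 1 above its lower bound satisfies $\partial_tF\le1$. The symmetric statement holds at the upper bound. This gives (i), and (ii) is immediate.

For (a), let $L\ge1$ be an integer bound on $|\partial_t^2\Psi|$ over the box for the four continuous variables, and put $T=ML$. Replace each continuous variable by $1/T$ times a new integer variable, multiplying its bounds by $T$. Then $F=T^4\Psi$ has the required form in twelve integer variables. At a $D_0$-local minimum, (ii) holds. Condition (i) follows from Taylor's formula as above, because $L/(2T)\le1/M$. $\square$

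Combining Theorem 3.1 with the result of Ari and Hildebrand recalled in Section 1 gives a classification by degree.

**Corollary 3.1** *Fix $n_z\ge12$ and $d$. Finding a $D_0$-local minimum of a rational polynomial of degree at most $d$ over a box in $\mathbb Z^{n_z}$ takes polynomial time if $d\le3$, and is PLS-complete if $d\ge4$.*

*Proof* For $d\le3$, a global minimum over the integer points of a rational polytope can be computed in polynomial time in fixed dimension [1, Sect. 1]. For $d\ge4$, membership is immediate, and hardness follows from Theorem 3.1(a) by adding unused variables. $\square$

**Remark 3.1** Theorem 3.1 applies to Problem (1) in two ways. One can take $f=F$ with no equations. One can also take $f=0$ and the equations $h=0$. Our instances are then infeasible, and the stationary points of the violation described in [4, Theorem 3.2(b)] are local points of $F$. In either reading, no method computes such points in polynomial time, even to tolerance 1, unless all of PLS is polynomially solvable. The polynomials are explicit, so permitting evaluations at noninteger points does not help.

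**Remark 3.2** The variables $\xi_i,\omega_i$ serve only to lower the degree. Delete them, together with the last sum in (6), and put $R_i=s_i(u_i^2-c-Pv_i)^2$. Then Lemma 3.1 is immediate and the proof of Proposition 3.1 is unchanged. Hence finding a $D_0$-local minimum is PLS-complete for degree five and eight integer variables.

**Remark 3.3** If *all* primitive directions are used, the quartic problem is NP-hard with three integer variables. Deciding whether $\alpha z_1^2+\beta z_2=\gamma$, with positive integer data, has a nonnegative integer solution is NP-complete [15]. Minimize $(\alpha z_1^2+\beta z_2-\gamma)^2$ over $\{0,\dots,\gamma\}^2\times\{0,1\}$. Every step that changes the unused variable $z_3$ is primitive, so every local minimum is global.

## 4 Problems with Two or Three Integer Variables

In this section we lower the number of integer variables by enriching, in turn, the objective, the steps and the continuous subproblem. We first record two tractable cases, which follow from the divide-and-conquer idea of [14].

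**Proposition 4.1** *The following can be computed in polynomial time.*

*(a) A $D_0$-local minimum, over a box in $\mathbb Z^2$, of the pointwise minimum $f$ of a list of rational polynomials.*

*(b) For $n_z=1$, a rational polynomial $f(x,z)$ that is affine in $x$, and a nonempty rational polytope $\mathcal X$: a point $(x,z)\in\mathcal X\times\mathcal Z$ such that $x$ minimizes $f(\cdot,z)$ on $\mathcal X$ and $z$ is a $D_0$-local minimum of $f(x,\cdot)$.*

*Proof* Let $\phi(t)$ be the minimum of $f$ over all remaining variables when $z_1=t$. It can be computed in polynomial time, together with a minimizer. In (a) this is done by isolating the real roots of the derivatives of univariate polynomials, and in (b) by linear programming.

Maintain an integer interval $[t',t'']$ such that a feasible unit step out of either end does not decrease $\phi$. Start with the full range. While $t'<t''$, put $t=\lfloor(t'+t'')/2\rfloor$. Keep $[t',t]$ if $\phi(t)\le\phi(t+1)$, and keep $[t+1,t'']$ otherwise. After logarithmically many steps we have a local minimum of $\phi$. The associated minimizer is the required point. $\square$

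### 4.1 Piecewise Quartic Objectives

**Theorem 4.1** *Finding a $D_0$-local minimum, over a box in $\mathbb Z^3$, of the pointwise minimum of a list of rational polynomials of degree at most four is PLS-complete.*

*Proof* Membership is clear. Take the data of Proposition 2.1 and put $N=H+1$. The variables are $u,k\in\{0,\dots,H\}$ and $v\in\{0,\dots,N^2-1\}$. Write $\hat u=(v-k)/N$, which lies in $(-1,N)$.

The list contains $f_0=(u-u^0)^2+(v-V(u^0))^2$ and the polynomials $M\rho^2-B\lambda+g^2$ given below, for $1\le\ell\le r$.

| Type | $\rho$ | $\lambda$ | $g$ | Free variable |
|---|---|---|---|---|
| I | $v-V(u)$ | $5u+1$ | $v-Qk$ | $k$ |
| II$_\ell$ | $Qk+J_\ell-V(u)$ | $5u+2$ | $v-k-Nu$ | $v$ |
| III$_\ell$ | $Qk+J_\ell-V(\hat u)$ | $5\hat u+3$ | $u-\hat u-\delta_\ell$ | $u$ |
| IV$_\ell$ | $Qk+J_\ell-V(u-\delta_\ell)$ | $5(u-\delta_\ell)+4$ | $v-V(u)$ | $v$ |

Here $B$ exceeds $f_0$ and every $g^2$ on the box. The number $M$ is so large that each piece exceeds $B$ wherever its $\rho$ is nonzero. Both can be chosen of polynomial length, because $PN^2\rho$ is integer-valued. We call $\lambda$ the *level*, and we regard $f_0$ as a piece with $\rho=\lambda=0$.

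Take a local minimum, and a piece that attains the pointwise minimum there. The point is also a local minimum of this piece. Its value is at most $f_0<B$, so $\rho=0$ and $\lambda>-1$. No other piece can have $\rho=0$ and level at least $\lambda+1$ at this point, since its value would be less than $-B\lambda$.

Neither $\rho$ nor $\lambda$ depends on the free variable, and $g$ is affine in it. So the free variable minimizes $g^2$ over its range. We examine each type.

- For $f_0$, we get $(u,v)=(u^0,V(u^0))$. Then piece I has $\rho=0$.
- For II$_\ell$, we get $v=k+Nu$, so $\hat u=u$. Then piece III$_\ell$ has $\rho=0$.
- For III$_\ell$, the rational number $\hat u$ has an integer square, so it is an integer. Hence $\hat u\in U$ and $\ell(\hat u)=\ell$. We get $u=\hat u+\delta_\ell$, and piece IV$_\ell$ has $\rho=0$.
- For IV$_\ell$, the inequality $\lambda>-1$ gives $u-\delta_\ell\ge0$. Hence $u-\delta_\ell\in U$ and $\ell(u-\delta_\ell)=\ell$, so $u\in U$. We get $v=V(u)$, and piece I has $\rho=0$.

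In each of these cases the new piece has level at least $\lambda+1$, a contradiction.

So the piece is of type I. Then $u\in U$ and $v-Qk=J_{\ell(u)}$. If $\ell(u)\ge1$, piece II$_{\ell(u)}$ gives the same contradiction. Thus $\ell(u)=0$, and Proposition 2.1(c) applies. $\square$

### 4.2 Line Searches Along Primitive Directions

**Theorem 4.2** *Consider Problem (1) with $n_x=0$, $n_z=2$, a linear objective and one quadratic equation, all with integer data. Given a feasible point and a list $D$ of primitive directions, it is PLS-complete to find a feasible $z$ such that $f(z)\le f(z+\alpha d)$ for all feasible points $z+\alpha d$ with $d\in D$ and $\alpha\in\mathbb Z$.*

*Proof* On a line, the equation either has at most two solutions or holds identically. The best feasible point on each line can therefore be found in polynomial time, which proves membership.

For hardness, minimize $-v$ subject to $u^2-c-Pv=0$, $|u|\le H$ and $0\le v\le H$. The feasible points are $(\pm u,V(u))$ with $u\in U$, and $(u^0,V(u^0))$ is one of them. Let $D$ consist of the vectors $(\pm P,\delta_\ell)/\gcd(P,\delta_\ell)$ for $1\le\ell\le r$.

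If $u\in U$ and $\ell=\ell(u)\ge1$, then

$$
\bigl(\mp(u+\delta_\ell),\,V(u+\delta_\ell)\bigr)-\bigl(\pm u,\,V(u)\bigr)=\frac{2u+\delta_\ell}{P}\,(\mp P,\,\delta_\ell).
$$

This integer vector is parallel to a direction in $D$, so it is an integer multiple of that direction. It leads to a feasible point with larger $v$. Hence every solution $(\pm u,V(u))$ has $\ell(u)=0$. $\square$

### 4.3 Linear Continuous Subproblems

Our last result concerns the full primitive neighborhood of [4], in a class where both subproblems are easy. The number of continuous variables is now unrestricted. Let $\mathcal X$ be a nonempty rational polytope given by linear constraints, and let

$$
f(x,z)=\beta_0(x)+\sum_{i=1}^{n_z}\bigl(\alpha_i(x)z_i^2+\beta_i(x)z_i\bigr), \tag{9}
$$

where the $\alpha_i,\beta_i$ are rational affine functions and $\alpha_i\ge0$ on $\mathcal X$. With slack variables, minimizing $f$ on $\mathcal X\times\mathcal Z$ is a case of Problem (1).

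Here the KKT conditions in $x$ are equivalent to optimality in a linear program. By separable convexity, $D_0$-local optimality in $z$ is equivalent to optimality over $\mathcal Z$, and hence to optimality along all primitive directions. For $n_z=1$, Proposition 4.1(b) finds a point with both properties in polynomial time.

**Theorem 4.3** *For $n_z=2$ and $f$ as in (9), it is PLS-complete to find a rational point of $\mathcal X\times\mathcal Z$ that satisfies the KKT conditions in $x$ and cannot be improved by a feasible primitive step in $z$.*

*Proof* A $D_0$-local minimum of $z\mapsto\min_{x\in\mathcal X}f(x,z)$, together with an optimal $x$, is a solution. This proves membership.

For hardness we combine Lemma 2.1 with a linearization device of Matsui [16]. Put

$$
t(b)=\sum_{i=1}^m3^ib_i,\qquad t^+(b)=t(b)+\sum_{\ell=1}^r\frac{\gamma_\ell(b)(\gamma_\ell(b)-1)}2\,t(\Delta^\ell).
$$

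The map $t$ is injective on $\{0,1\}^m$. If move $\ell$ is enabled at $b\in\mathcal B$, then $t^+(b)=t(b+\Delta^\ell)$.

Let $\mathcal R$ be the polytope of pairs $(b,Y)$, with $Y$ symmetric, such that

$$
b\in[0,1]^m,\qquad Ab=a,\qquad Y_{ii}=b_i,\qquad \max\{0,b_i+b_j-1\}\le Y_{ij}\le\min\{b_i,b_j\}.
$$

For a quadratic polynomial $\psi$ in $b$, let $\langle\psi\rangle$ be the affine function obtained by replacing $b_ib_j$ with $Y_{ij}$. Put

$$
S_{ij}=Y_{ij}-b_ib_j=(1-b_i)Y_{ij}-b_i(b_j-Y_{ij}).
$$

Both products on the right lie in $[0,b_i(1-b_i)]$, so $|S_{ij}|\le S_{ii}=b_i(1-b_i)$. For every real $\zeta$, it follows that

$$
\langle(\zeta-t)^2\rangle-(\zeta-t(b))^2=\sum_{i,j}3^{i+j}S_{ij}\ge\sum_i3^iS_{ii}\Bigl(3^i-2\sum_{1\le j<i}3^j\Bigr)\ge\sum_ib_i(1-b_i).
$$

Thus $\langle(\zeta-t)^2\rangle$ is nonnegative on $\mathcal R$. It vanishes exactly when $b\in\mathcal B$ and $\zeta=t(b)$, in which case $Y=bb^T$.

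Let $\mathcal Z=\{0,\dots,3^{m+1}\}^2$. For $i=1,2$ and $i'=3-i$, define

$$
f_i=M\langle(z_i-t)^2\rangle-B(2w^Tb+i)+\bigl(z_{i'}^2-2z_{i'}\langle t^+\rangle\bigr),\qquad f_0=z_1^2-2z_1t(b^0).
$$

Choose $B$ so that $f_0$ and the last summand of $f_i$ have absolute value less than $B/2$ on $\mathcal R\times\mathcal Z$. By Cramer's rule, a nonzero value of $\langle(z_i-t)^2\rangle$ at a vertex of $\mathcal R$ is at least $1/\Gamma$, for a computable integer $\Gamma$ of polynomial length. We can therefore choose $M$ of polynomial length so that $f_i>B$ at every such vertex.

Let $\mathcal X$ consist of the points $(\lambda_0,\lambda_1,\lambda_2,x^1,x^2)$ with $\lambda\ge0$, $\lambda_0+\lambda_1+\lambda_2=1$ and $x^i\in\lambda_i\mathcal R$. Define

$$
f=\lambda_0f_0(z)+\sum_{i=1}^2\lambda_if_i(x^i/\lambda_i,z),
$$

extended by continuity to $\lambda_i=0$. Since $f_i$ is affine in $(b,Y)$, this function has the form (9). The vertices of $\mathcal X$ are the point with $\lambda_0=1$ and, for $i=1,2$, a copy of each vertex of $\mathcal R$ with $\lambda_i=1$.

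Let $(x,z)$ be a solution. By the choice of $M$, a vertex minimizing $f(\cdot,z)$ is one of at most three candidates. One is the vertex $\lambda_0=1$, which we give level 0. The others are the pairs $(i,b)$ with $b\in\mathcal B$ and $z_i=t(b)$, which we give level $2w^Tb+i$. These levels are distinct integers, and each candidate's value differs from $-B$ times its level by less than $B/2$. Hence the linear program has a unique solution, and $x$ is the candidate of highest level.

If $x$ is the vertex $\lambda_0=1$, optimality in $z$ gives $z_1=t(b^0)$. Then $(1,b^0)$ is a candidate of higher level, a contradiction. So $x$ is a pair $(i,b)$. If move $\ell$ is enabled at $b$, optimality in $z$ gives $z_{i'}=t(b+\Delta^\ell)$. Then $(i',b+\Delta^\ell)$ is a candidate of level at least $2w^Tb+2+i'>2w^Tb+i$, again a contradiction. So no move is enabled, and Lemma 2.1(c) applies. $\square$

## 5 Conclusions

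We have shown that fixing the number of variables does not make local solutions of polynomial mixed-integer problems easy to compute. Quartic problems in twelve bounded integer variables already contain all of PLS, even for unit coordinate steps. For pointwise minima of listed quartics, the transition from polynomial solvability to PLS-completeness occurs between two and three variables.

These are worst-case results, and they rely on coefficients and ranges that are exponentially large in the input length. Wide ranges are necessary, since a pure integer problem of fixed dimension with polynomially bounded ranges can be solved by enumeration. We do not claim that twelve is the smallest possible dimension. The complexity of finding a $D_0$-local minimum of a single quartic in three to eleven integer variables remains open.
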